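\documentclass[12pt, a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}

\newcommand\X{\mathbf x}
\newcommand\y{{\mathbf y}}
\newcommand\bR{{\mathbb R}}
\newcommand\e{{\mathbb E}}
\newcommand\cov{\mathrm{Cov}}
\newcommand\var{\mathrm{Var}}
\newcommand\tr{\mathrm{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\Large A short proof of Yaskov's variance inequalities\\ for quadratic forms
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short self-contained proof, with explicit constants, of Yaskov's
inequalities for linear and quadratic forms of weakly dependent random
variables. The variance of a quadratic form and the fourth moment of a linear
form are bounded in terms of each other, so that one argument yields both
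inequalities.
\end{abstract}

\section{Introduction}

Bounds of the type $\var(\X^\top A\X)\leqslant C\,\tr(AA^\top)$ for a random
vector $\X$ are a standard ingredient in the study of large sample covariance
matrices (e.g., see Bai and Zhou \cite{BZ}) and of kernel estimators in time
series analysis.

For independent centred entries with bounded fourth moments, such a bound is
obtained by expanding the variance. Yaskov \cite{Y} proved it assuming only that
covariances of products of the entries decay, up to the fourth order (for an
earlier version, see Section 4 in \cite{Y0}). His proof has two separate parts.
The first is a fourth moment inequality for linear forms, versions of which are
due to Koml\'os and R\'ev\'esz \cite{KR}, Gaposhkin \cite{G}, and Longecker and
Serfling \cite{LS}. It is derived by Gaposhkin's method from a pointwise
inequality quoted from M\'oricz \cite{M}. (A pointwise inequality also underlies
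the related square function estimate of Gressman et al. \cite{GPRY}.) The second
part splits the variance according to the order of the indices and estimates it
through fifteen auxiliary sums.

In this note the splitting is replaced by the single identity \eqref{id}, and
the first part, together with M\'oricz's inequality, is no longer needed. Each
row of a quadratic form is one variable times a linear form, so the identity
bounds variances of quadratic forms by fourth moments of linear forms. In the
other direction, the square of a linear form is itself a quadratic form. These
two observations lead to a quadratic inequality for the unknown constant, and
solving it proves both results. The only external tools are the Cauchy--Schwarz
and Minkowski inequalities.

We state the results in Section 2, indicate their applications in Section 3, and
prove them in Section 4.

\section{Main results}

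We work under the assumptions of \cite{Y}. The random variables $X_1,X_2,\ldots$
have $\e X_k=0$ and $\e X_k^2\leqslant1$, and there are numbers
$\varphi_1\geqslant\varphi_2\geqslant\ldots\geqslant0$ for which
\begin{gather}
|\cov(X_i,X_jX_kX_l)|\leqslant \varphi_{j-i},\qquad
|\cov(X_iX_jX_k,X_l)|\leqslant \varphi_{l-k},\label{a1}\\
|\cov(X_iX_j,X_kX_l)|\leqslant \varphi_{k-j},\qquad
|\cov(X_i,X_j)|\leqslant \varphi_{j-i}\label{a2}
\end{gather}
whenever $i<j<k<l$. Write $\X_p=(X_1,\ldots,X_p)^\top$,
$\Phi_0=\sup_k\e X_k^4$, and $\Phi_1=\sum_{k\geqslant1}k\varphi_k$. All matrices
are real. The next statement is Theorem 2.1 of \cite{Y}, where the constants are
not specified.

\begin{theorem}\label{t1}
If $a\in\bR^p$ and $A$ is a $p\times p$ matrix with zero diagonal, then
\[
\e(\X_p^\top a)^4\leqslant 169(\Phi_0+\Phi_1)(a^\top a)^2
\quad\text{and}\quad
\var(\X_p^\top A\X_p)\leqslant 100(\Phi_0+\Phi_1)\tr(AA^\top).
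\]
\end{theorem}

To include the diagonal, suppose also that, for some numbers
$\phi_k\geqslant0$,
\begin{equation}\label{a3}
\cov(X_i^2,X_j^2)\leqslant\phi_{j-i},\qquad i<j,
\end{equation}
and put $\Phi_2=\sum_{k\geqslant1}\phi_k$. We then recover Theorem 2.2 and
Corollary 2.4 of \cite{Y}.

\begin{theorem}\label{t2}
Every $p\times p$ matrix $A$ satisfies
\[\var(\X_p^\top A\X_p)\leqslant 102(\Phi_0+\Phi_1+\Phi_2)\tr(AA^\top).\]
\end{theorem}

\begin{corollary}\label{c}
Suppose, in addition, that the $X_k$ are orthonormal. If each of the $p$ entries
of $\y_p$ lies in their closed linear span in $L_2$ and
$\Sigma_p=\e\y_p\y_p^\top$, then every $p\times p$ matrix $A$ satisfies
\[\var(\y_p^\top A\y_p)\leqslant
102(\Phi_0+\Phi_1+\Phi_2)\tr(\Sigma_pA\Sigma_pA^\top).\]
\end{corollary}

\begin{remark}
The assumptions enter the proof of Theorem \ref{t1} only through the two bounds
in \eqref{rows} below. The theorem therefore holds for arbitrary random
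variables with bounded fourth moments, centred or not, if $\Phi_1$ is understood
as any number satisfying \eqref{rows}.
\end{remark}

\begin{remark}
The condition $\phi_k\geqslant0$ is stated in \cite{Y0} and used tacitly in
\cite{Y}. It cannot be dropped. Indeed, let $(\eta_k)$ be a stationary symmetric
Markov chain on $\{-1,1\}$ with $\e\eta_i\eta_j=(-\rho)^{|i-j|}$, $0<\rho<1$,
and let $X_k=\varepsilon_k\sqrt{1+\eta_k}$, where the $\varepsilon_k$ are
i.i.d.\ symmetric signs independent of the chain. One can take $\varphi_k=0$ and
$\phi_k=(-\rho)^k$, so that $\Phi_0+\Phi_1+\Phi_2\leqslant2$. However, for
$A=\mathrm{diag}((-1)^k)$, the ratio $\var(\X_p^\top A\X_p)/\tr(AA^\top)$ tends
to $p$ as $\rho\to1$.
\end{remark}

\section{Applications}

The two applications in \cite{Y} rest on the following estimates, which now hold
with the explicit constant $C_0=102(\Phi_0+\Phi_1+\Phi_2)$. We deduce them as in
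that paper.

For random matrices, let $\|\cdot\|$ be the spectral norm. The trace in
Corollary \ref{c} is the squared Frobenius norm of
$\Sigma_p^{1/2}A\Sigma_p^{1/2}$, whence
\[\var(\y_p^\top A\y_p)\leqslant C_0\,p\,\|\Sigma_p\|^2\|A\|^2.\]
When $C_0<\infty$ and both norms stay bounded, this is $o(p^2)$, as required in
the theorem of Bai and Zhou \cite{BZ} on limiting spectral distributions.

For long-run variance estimation, take a bandwidth $m>0$ and a kernel $K$ with
$K(0)=1$, and put $\bar K(x)=\sup_{y\geqslant x}|K(y)|$. Since $\bar K$ is
non-increasing, Theorem \ref{t2} gives
\[
\var\Big(\frac1n\sum_{s,t=1}^nK\Big(\frac{|s-t|}m\Big)X_sX_t\Big)
\leqslant\frac{C_0}n\Big(1+2\sum_{j\geqslant1}K^2\Big(\frac jm\Big)\Big)
\leqslant\frac{C_0}n\Big(1+2m\int_0^\infty\bar K^2(x)\,dx\Big).
\]

\section{Proofs}

There is nothing to prove unless the constants $\Phi_i$ in the statement at hand
are finite. We write $\|\xi\|_s=(\e|\xi|^s)^{1/s}$. Since
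$2|z_uz_v|\leqslant z_u^2+z_v^2$, every finite symmetric array $(c_{uv})$ obeys
Schur's bound
\begin{equation}\label{schur}
\Big|\sum_{u,v}z_uz_vc_{uv}\Big|\leqslant\sum_uz_u^2\sum_v|c_{uv}|.
\end{equation}

\noindent{\bf Proof of Theorem \ref{t1}.}
Fix $p$. The letters $e,f$ denote two-element subsets of $\{1,\ldots,p\}$. Put
$X_e=X_iX_j$ for $e=\{i,j\}$, and $c_{ef}=\cov(X_e,X_f)$.

\smallskip
\noindent{\it Control of covariances.} We claim that, for all $i$ and $e$,
\begin{equation}\label{rows}
\sum_{j:\,j\ne i}|\e X_iX_j|\leqslant\sqrt{8\Phi_1}
\qquad\text{and}\qquad
\sum_{f:\,f\cap e=\varnothing}|c_{ef}|\leqslant24\Phi_1.
\end{equation}
Both bounds come from
\[
W:=\sum_{q,r\geqslant1}\min\{\varphi_q,\varphi_r\}
=\sum_{k\geqslant1}(2k-1)\varphi_k\leqslant2\Phi_1.
\]
The first sum in \eqref{rows} is at most
$2\sum_{q\geqslant1}\min\{1,\varphi_q\}$, whose square is at most $4W$.

For the second sum, let $e=\{i,j\}$ with $i<j$, and let $g_1,g_2,g_3$ be the
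successive gaps between the four points of $e\cup f$. As the variables are
centred, \eqref{a1} gives $|\e X_eX_f|\leqslant\varphi_{g_1}$. Also
$|\e X_e\,\e X_f|\leqslant\varphi_{g_1}$: by \eqref{a2} and monotonicity, the
factor containing the leftmost point has modulus at most $\varphi_{g_1}$, while
the other has modulus at most $1$. The same reasoning applies to the rightmost
point, so $|c_{ef}|\leqslant2\min\{\varphi_{g_1},\varphi_{g_3}\}$. If the middle
gap separates $e$ from $f$, then \eqref{a2} gives
$|c_{ef}|\leqslant\varphi_{g_2}$ as well. Hence
$|c_{ef}|\leqslant2\min\{\varphi_q,\varphi_r\}$, where $(q,r)$ is chosen as
follows:
\[
\begin{array}{l|l|l}
\text{position of $e$ in $e\cup f$}&(q,r)&f\\ \hline
\text{the two left points}&(g_2,g_3)&\{j+q,\,j+q+r\}\\
\text{the two right points}&(g_2,g_1)&\{i-q,\,i-q-r\}\\
\text{one point on each side of the middle gap}&(g_1,g_3)&\{i\pm q,\,j\pm r\}
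\end{array}
\]
The last column shows that each $(q,r)$ arises from at most six sets $f$. So the
second sum is at most $12W$, and \eqref{rows} is proved.

\smallskip
\noindent{\it Control of quadratic forms by linear forms.} Set
\[
M=\max_{a^\top a=1}\|\X_p^\top a\|_4^2
\qquad\text{and}\qquad
V=4\sqrt{\Phi_0}\,M+48\Phi_1.
\]
Both numbers are finite, since $M\leqslant p\sqrt{\Phi_0}$. If $A=(a_{ij})$ has
zero diagonal, then $\X_p^\top A\X_p=\sum_eb_eX_e$, where
$b_{\{i,j\}}=a_{ij}+a_{ji}$ and $\sum_eb_e^2\leqslant2\tr(AA^\top)$. The row
$Q_i=\sum_{e\ni i}b_eX_e$ is $X_i$ times a linear form, so the Cauchy--Schwarz
inequality yields
\begin{equation}\label{row}
\var(Q_i)\leqslant\e Q_i^2\leqslant\sqrt{\Phi_0}\,M\sum_{e\ni i}b_e^2.
\end{equation}
Each term $b_eb_fc_{ef}$ occurs once in the expansion of
$\var(\X_p^\top A\X_p)$ and $|e\cap f|$ times in that of $\sum_i\var(Q_i)$.
Therefore
\begin{equation}\label{id}
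\var(\X_p^\top A\X_p)=\sum_i\var(Q_i)-\sum_eb_e^2\var(X_e)
+\sum_{e,f:\,e\cap f=\varnothing}b_eb_fc_{ef}.
\end{equation}
Bound the first sum by \eqref{row}, discard the second, and bound the third by
\eqref{schur} and \eqref{rows}. This gives
\begin{equation}\label{quad}
\var(\X_p^\top A\X_p)\leqslant\big(2\sqrt{\Phi_0}\,M+24\Phi_1\big)\sum_eb_e^2
\leqslant V\,\tr(AA^\top).
\end{equation}

\noindent{\it Control of linear forms by quadratic forms.} Let $a$ be a unit
vector at which $M$ is attained, and write
\[
(\X_p^\top a)^2=\sum_ia_i^2X_i^2+Q,\qquad Q=\sum_{i\ne j}a_ia_jX_iX_j.
\]
We have $|\e Q|\leqslant\sqrt{8\Phi_1}$ by \eqref{schur} and \eqref{rows}, and
$\var(Q)\leqslant V$ by \eqref{quad}. With $\Phi=\Phi_0+\Phi_1$, the Minkowski
and Cauchy--Schwarz inequalities give
\[
M\leqslant\sum_ia_i^2\|X_i^2\|_2+|\e Q|+\|Q-\e Q\|_2
\leqslant\sqrt{\Phi_0}+\sqrt{8\Phi_1}+\sqrt V\leqslant3\sqrt\Phi+\sqrt V.
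\]
Inserting this in the definition of $V$, we get
$V\leqslant60\Phi+4\sqrt{\Phi V}$, that is,
$(\sqrt V-2\sqrt\Phi)^2\leqslant64\Phi$. Thus $V\leqslant100\Phi$ and
$M\leqslant13\sqrt\Phi$. In view of \eqref{quad} and the definition of $M$,
these are the two assertions of the theorem. Q.e.d.

\medskip
Several ingredients above are borrowed. The bounds on $W$ and on the individual
covariances $c_{ef}$ are (7) and (8) in \cite{Y}. The estimate of the term $I_9$
there uses the analogue of \eqref{id} for pairs that share their larger index.
For independent centred variables, \eqref{id} implies
$\var(\X_p^\top A\X_p)\leqslant\sum_i\var(Q_i)$, which is an instance of the
Efron--Stein inequality \cite{ES}. Bounding a norm by a smaller power of itself
is a classical device. It appears in Gaposhkin's argument as presented in
\cite{Y} and, combined with squaring, in Cotlar's treatment of the Hilbert
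transform \cite{Co}. The two remaining deductions follow \cite{Y} with small
shortcuts.

\medskip
\noindent{\bf Proof of Theorem \ref{t2}.}
Write $\X_p^\top A\X_p=\X_p^\top A_0\X_p+D$, where $A_0$ is $A$ with its
diagonal replaced by zeros, $D=\sum_id_iX_i^2$, and $d_i=a_{ii}$. Set
$\phi_0=\Phi_0$, so that \eqref{a3} holds for $i=j$ too. Since
$0\leqslant d_id_j+|d_id_j|\leqslant d_i^2+d_j^2$,
\begin{align*}
\var(D)&\leqslant\var(D)+\var\Big(\sum_i|d_i|X_i^2\Big)
=\sum_{i,j}(d_id_j+|d_id_j|)\cov(X_i^2,X_j^2)\\
&\leqslant\sum_{i,j}(d_i^2+d_j^2)\phi_{|i-j|}
\leqslant(2\Phi_0+4\Phi_2)\sum_id_i^2.
\end{align*}
By Theorem \ref{t1} and the Minkowski and Cauchy--Schwarz inequalities,
\[
\var(\X_p^\top A\X_p)\leqslant\big(100(\Phi_0+\Phi_1)+2\Phi_0+4\Phi_2\big)
\Big(\tr(A_0A_0^\top)+\sum_id_i^2\Big),
\]
and the last factor equals $\tr(AA^\top)$. Q.e.d.

\medskip
\noindent{\bf Proof of Corollary \ref{c}.}
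Let $\Gamma_n=\e\y_p\X_n^\top$. By orthonormality, $\Gamma_n\X_n\to\y_p$ in
$L_2$ and $S_n:=\Gamma_n\Gamma_n^\top\to\Sigma_p$. The first inequality of
Theorem \ref{t1} shows that $\Gamma_n\X_n$ is also a Cauchy sequence in $L_4$,
so $\X_n^\top\Gamma_n^\top A\Gamma_n\X_n\to\y_p^\top A\y_p$ in $L_2$. By Theorem
\ref{t2},
\[
\var(\X_n^\top\Gamma_n^\top A\Gamma_n\X_n)
\leqslant102(\Phi_0+\Phi_1+\Phi_2)\tr(S_nAS_nA^\top).
\]
Letting $n\to\infty$ completes the proof. Q.e.d.

\end{document}
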